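\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[square,comma,authoryear]{natbib}
\usepackage{hyperref}

\newcommand\avg{\operatorname*{avg}}
\newcommand\KL{\operatorname{KL}}
\newcommand\err{\operatorname{err}}
\newcommand\E{\operatorname{E}}
\newcommand\one{\mathbf 1}
\newcommand\be{\mathbf e}
\newcommand\out{\mathrm{out}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Random pre-heating and global convergence of stochastic gradient estimation in general stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

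\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient and EM-type algorithms fit a stochastic block model by simulating its labels with a Markov chain that may mix very slowly. For general block models, existing theory either stops at stationary points or assumes a good initial clustering. We show that the pre-heating phase of the Fisher-SGD algorithm can be arranged so that no such clustering is needed. The chain uses a large constant number $Q$ of groups, moves by exchanging two labels, and runs at a \emph{random} parameter of small contrast. Consider any block model on $n$ nodes with a fixed number of distinguishable classes, assortative or not. From every balanced start, within $n^2\log n$ moves, all but $O(\log Q)$ groups lie almost entirely inside a single class. Merging the groups and running $O(\log n)$ iterations of Fisher-SGD then recovers every label, down to the information-theoretic threshold. The output maximizes the marginal log-likelihood globally, up to $o(1)$ and an explicit term for symmetric models, and its confidence regions are asymptotically exact.
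\end{abstract}

\section{Introduction}

The likelihood of a latent variable model is usually maximized by alternating a simulation of the latent variables with an update of the parameter. Examples are the SAEM algorithm \citep{delyon,kuhn} and the preconditioned stochastic gradient algorithm Fisher-SGD of \citet{baey}. Their convergence theorems concern stationary points of the likelihood. When the simulation uses a Markov chain, they also involve ergodicity constants whose dependence on the sample size is not controlled. They therefore do not say whether a run of reasonable length finds the maximum likelihood estimate (MLE), on which the reported confidence intervals rely.

The question is acute in the stochastic block model (SBM) \citep{nowicki}, whose latent labels are dependent given the graph. \citet{baey} fit a four-class model in which the degrees carry no information about the classes. They observe that success depends on a pre-heating phase, during which the labels are simulated while the parameter hardly moves at first. They also observe that some runs empty a class and must be restarted. We take these observations as our starting point, and ask what a sampler can learn about the classes at a parameter that has nothing to do with the true one.

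Sharp guarantees for likelihood-based algorithms in general block models start from a clustering supplied by another method. This is the case for variational EM \citep{zhang,lwy}; the latter paper reaches the exact recovery threshold from a spectral initialization. With three or more classes, the mixing bounds of \citet{zhuo} for Metropolis--Hastings also require an accurate start. Results without such a start mostly concern two classes. \citet{jerrum} and \citet{carson} find a planted bisection by local moves from a random start. \citet{lmrrw} obtain partial recovery from any start by running the Gibbs sampler at high temperature. There are obstructions as well: randomly initialized variational EM can converge to an uninformative point \citep{mukherjee}, and modularity has an overlap gap property in the SBM \citep{bhamidi}.

Our contribution is a version of Fisher-SGD that converges globally, in polynomial time, in every SBM with fixed positive proportions and distinct positive connectivity profiles, above the exact recovery threshold. Its pre-heating uses more groups than there are classes. It exchanges labels, so that no group can empty, and it draws the connection logits at random with a small amplitude. We prove that \emph{every} metastable state of this chain separates the true classes, so that the chain need not mix. To our knowledge, this is the first recovery guarantee for a local Markov chain from arbitrary starts in general block models. For weakly assortative models, we obtain the same conclusion with the ordinary Gibbs sampler.

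The proof has two main parts. First, a second-order identity shows that the chain cannot remain near a saddle point of its mean-field energy, whatever traps the noise in the graph may create there. Second, a Ramsey property and a dimension count show that, for a random parameter, all remaining critical points have almost only pure groups.

Several ingredients come from earlier work. Replacing mixing by slow dissipation of entropy is the method of \citet{lmrrw}. Our second-order identity is related to the Bochner-type identities of \citet{boudou}. The Ramsey bound is that of \citet{erdos}, and the dimension count is in the spirit of \citet{boumal}. Fitting too many components and then reducing their number appears in \citet{dasgupta} for Gaussian mixtures and in \citet{come} for the SBM. Equal groups and label exchanges are used by \citet{olhede}. The analysis of the last phase follows standard lines \citep{bickelchen,zhang}.

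Section~\ref{sec:model} sets out the model. Section~\ref{sec:algo} gives the algorithm and the results, and Section~\ref{sec:conclusion} discusses their limits. All proofs are in Appendix~\ref{sec:proofs}.

\section{Maximum likelihood estimation in stochastic block models}\label{sec:model}

\subsection{Description of the model}

Each of $n$ nodes receives an independent unobserved class $\sigma_i\in[K]=\{1,\dots,K\}$ with law $\alpha^*$. Given $\sigma$, the entries $Y_{ij}$, $i<j$, of the symmetric adjacency matrix are independent Bernoulli variables with means $p^*_{\sigma_i\sigma_j}$, and $Y_{ii}=0$. We write $p^*=\rho P$, where $P$ is a fixed symmetric matrix and $\rho=\rho_n$. The degrees are of order $d=n\rho$.

We will fit models with $L$ labels, where $L$ may differ from $K$. The nodes that share a fitted label form a \emph{group}; the word \emph{class} always refers to $\sigma$. The parameter $\theta$ consists of the log-ratios $\log(\alpha_a/\alpha_L)$, $a<L$, and the logits $\lambda_{ab}=\lambda_{ba}$ of the connection probabilities. With $\psi(x)=\log(1+e^x)$, the complete likelihood of $z\in[L]^n$ is given by
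\begin{equation}\label{eq:f}
\log f(z;\theta)=\sum_i\log\alpha_{z_i}+\sum_{i<j}\bigl(Y_{ij}\lambda_{z_iz_j}-\psi(\lambda_{z_iz_j})\bigr).
\end{equation}
The true parameter, for $L=K$, is denoted by $\theta^*$.

\subsection{Examples}\label{sec:examples}

We call the model \emph{weakly assortative} if $P_{kk}+P_{ll}>2P_{kl}$ for all $k\ne l$. This covers the assortative planted partition model and every positive definite $P$.

The matrix simulated by \citet{baey} is the circulant matrix with first row $(2,2,1,2)/3$, with equal proportions. It has eigenvalues of both signs and satisfies $P_{11}+P_{22}=2P_{12}$. Classes $1$ and $2$ therefore cannot be told apart within the subgraph that they span. Our general result includes such degenerate cases.

\subsection{Marginal and oracle estimates}

For $L=K$, the MLE maximizes $g(\theta)=\sum_{z\in[K]^n}f(z;\theta)$. For a fixed labeling, $f(z;\cdot)$ is maximized by the empirical proportions and edge densities. We denote this maximizer by $\hat\theta(z)$, and put $\mathcal L(z)=\sup_\theta\log f(z;\theta)$. The oracle estimate is $\hat\theta(\sigma)$. Finally, $s$ denotes the number of permutations of $[K]$ that leave $(\alpha^*,P)$ unchanged. Generically $s=1$.

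\section{Stochastic gradient algorithm with random pre-heating}\label{sec:algo}

\subsection{Description of the algorithm}

Fix a number $Q$ of groups and an amplitude $\tau>0$. Pre-heating takes place at the parameter
\begin{equation}\label{eq:theta0}
\alpha_a=1/Q,\qquad \lambda_{ab}=\lambda_0+\tau G_{ab},\qquad a,b\in[Q].
\end{equation}
We consider two choices of the matrix $G$ and of the kernel. Both kernels leave the posterior distribution invariant.

\begin{description}
\item[Exchange version.] The matrix $G$ is symmetric, with zero diagonal and independent standard Gaussian entries above it. Put $m=\lceil2\log_2Q\rceil+3$. We redraw $G$ if there are $m$ indices between which all off-diagonal entries have the same sign. This has probability at most $\binom Qm2^{1-\binom m2}\le Q^{-2}$. The initial labeling is \emph{balanced}: its group sizes differ by at most one. A step picks $(i,j)$ uniformly in $[n]^2$ and forms $z'$ by exchanging $z_i$ and $z_j$. It moves to $z'$ with probability $f(z';\theta)/(f(z;\theta)+f(z';\theta))$. The value of $\lambda_0$ plays no role.
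\item[Gibbs version.] The matrix $G$ is the identity, and $\lambda_0$ is the logit of a number $p_0$ that overestimates all connection probabilities. The initial labeling is arbitrary. A step redraws the label of a uniform node from its conditional distribution.
\end{description}

\begin{algorithm}
\caption{Fisher-SGD with over-parameterized pre-heating}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $Y$, $K$, $Q$, $z^0\in[Q]^n$
\STATE Set $\tau=\hat d^{-3/4}$, where $\hat d$ is the mean degree, and $T=\lceil n^2\log n\rceil$.
\STATE {\bfseries Pre-heating.} Run the kernel from $z^0$ at the parameter \eqref{eq:theta0}, for a number of steps drawn uniformly from $\{0,\dots,T-1\}$.
\STATE {\bfseries Merging.} Compute the $Q\times Q$ matrix of edge densities between groups. For each choice of $K$ groups, attach every other group to the chosen group whose row is closest in sup norm. Among the resulting $z\in[K]^n$, keep one that maximizes $\mathcal L(z)$, and set $\theta=\hat\theta(z)$.
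\STATE {\bfseries Heating.}
\FOR{$\lceil12\log_2n\rceil$ iterations}
\STATE Update $z$ by one Gibbs sweep at $\theta$, visiting the nodes in a fixed or random order.
\STATE Compute the gradients $J_\iota$ in $\theta$ of the node terms and the pair terms of \eqref{eq:f}.
\STATE Set $I=\sum_\iota J_\iota J_\iota^T$ and $\theta\leftarrow\theta+I^{-1}\sum_\iota J_\iota$.
\ENDFOR
\STATE {\bfseries Output:} the final values $z_\out$, $\theta_\out$, $I_\out$
\end{algorithmic}
\end{algorithm}

The whole procedure is Algorithm~\ref{alg}. If one of its operations is undefined, its output is arbitrary.

\begin{remark}
\begin{enumerate}
\item The heating iterations are those of \citet{baey} with learning step one, written for an undirected graph. The changes are the design of the pre-heating and the merging step. No phase of decreasing steps is needed.
\item We take the learning step to be zero during pre-heating. The results persist if the parameter moves by $o(1/(nT))$ in that phase. Each transition probability then changes by $o(1/T)$, so the two runs can be coupled.
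\item For fixed $K$ and $Q$, the algorithm uses $O(n^2d\log n)$ arithmetic operations.
\end{enumerate}
\end{remark}

\subsection{Theoretical results}

\begin{assumption}\label{ass:model}
\begin{enumerate}
\item $K\ge2$, $\alpha^*$ and $P$ are fixed, the entries of $\alpha^*$ and $P$ are positive, and the rows of $P$ are distinct.
\item $d\to\infty$, and $\rho\to\rho_\infty\ge0$ with $\rho_\infty\max_{k,l}P_{kl}<1$.
\end{enumerate}
\end{assumption}

Our results on pre-heating do not use the randomness of the graph. They hold along every sequence $(Y,\sigma)$ with the following properties, where $\|\cdot\|$ is the operator norm.

\begin{assumption}\label{ass:graph}
The class frequencies converge to $\alpha^*$. For some constant $C$, all degrees are at most $Cd$, and $\|Y-\rho(P_{\sigma_i\sigma_j})_{i,j}\|\le C\sqrt d$.
\end{assumption}

If $d\ge c\log n$, the SBM has these properties on events whose probability tends to one. The first two follow from Chernoff's bound. The third follows from Theorem~5.2 of \citet{lei}: for independent edges with probabilities at most $D/n$, where $D\ge c\log n$, the centered adjacency matrix has norm $O(\sqrt D)$ with probability at least $1-1/n$.

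We say that a group is \emph{$\varepsilon$-pure} if more than a fraction $1-\varepsilon$ of its nodes belong to one class. In the next two theorems, $\tau$ and $T$ may be any sequences such that
\begin{equation}\label{eq:window}
\tau d\to\infty,\qquad\tau\sqrt d\to0,\qquad T/n^2\to\infty.
\end{equation}
The choices of Algorithm~\ref{alg} satisfy \eqref{eq:window}, because $\hat d$ is of order $d$.

\subsubsection{First case: pre-heating by exchanges}

\begin{theorem}\label{th:swap}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:graph} hold, and that $Q\min_k\alpha_k^*>K^4m$. For almost every $G$ and every $\varepsilon>0$, the following event has probability tending to one, uniformly over balanced initial labelings: at the end of pre-heating, all but at most $K^4m$ groups are $\varepsilon$-pure.
\end{theorem}

The proof is in Appendix~\ref{sec:proof1}.

The exceptional groups contain a fraction $O(K^4\log Q/Q)$ of the nodes. The law of $G$ does not depend on the model, and the initial labeling may be chosen with knowledge of both $Y$ and $G$.

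\subsubsection{Second case: pre-heating with the Gibbs sampler}

\begin{assumption}\label{ass:gibbs}
The model is weakly assortative, and $p_0/\rho$ converges to a finite $\kappa>\max_{k,l}P_{kl}$.
\end{assumption}

\begin{theorem}\label{th:gibbs}
Suppose that Assumptions~\ref{ass:model}, \ref{ass:graph} and~\ref{ass:gibbs} hold. There is $C_0=C_0(P,\kappa)$ such that, for every $Q$ and $\varepsilon>0$, the following event has probability tending to one, uniformly over all initial labelings: at the end of pre-heating, every group has between $n/(C_0Q)$ and $C_0n/Q$ nodes, and all but at most $\binom K2$ groups are $\varepsilon$-pure.
\end{theorem}

The proof is also in Appendix~\ref{sec:proof1}. The energy sampled in this version is that of the constant Potts model of \citet{traag}.

\subsubsection{Convergence of the complete algorithm}

Exact recovery is governed by the Chernoff information
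\[
\mathcal J_n=\min_{k\ne l}\max_{0\le x\le1}\Bigl\{-n\log\sum_j\alpha_j^*\bigl[(p^*_{kj})^{1-x}(p^*_{lj})^x+(1-p^*_{kj})^{1-x}(1-p^*_{lj})^x\bigr]\Bigr\}.
\]

\begin{assumption}\label{ass:threshold}
$\liminf_n\mathcal J_n/\log n>1$.
\end{assumption}

This holds whenever $d/\log n\to\infty$. For $\rho=(\log n)/n$, the ratio converges to the Chernoff--Hellinger divergence of \citet{abbe}, and no method recovers all labels if the limit is below one.

\begin{theorem}\label{th:main}
Let $Y$ follow the SBM under Assumptions~\ref{ass:model} and~\ref{ass:threshold}. Run Algorithm~\ref{alg} in the exchange version or, under Assumption~\ref{ass:gibbs}, in the Gibbs version. There is a constant $Q_0$ such that the following holds for every fixed $Q\ge Q_0$ and every choice of initial labeling allowed in that version, possibly depending on $Y$. After a permutation of the output labels:
\begin{enumerate}
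\item with probability tending to one, $z_\out=\sigma$ and $\|\theta_\out-\hat\theta(\sigma)\|_\infty\le n^{-10}$;
\item $\displaystyle\log g(\theta_\out)\ge\sup_\theta\log g(\theta)-\log s-o_P(1)$;
\item $I_\out^{1/2}(\theta_\out-\theta^*)$ converges in distribution to a standard Gaussian vector.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:proof2}.

The supremum in the second statement is over the whole parameter space. That statement rests on a comparison of the marginal and complete likelihoods, which \citet{bickel} carry out when $d/\log n\to\infty$ and which we obtain down to the threshold. The third statement justifies the confidence regions computed from the preconditioner.

The constant $Q_0$ need not be known. One may pre-heat for every $Q$ between $K$ and $\log\log n$ and pool the candidates in the merging step, since the proof only needs one of them to be accurate.

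\section{Conclusion}\label{sec:conclusion}

Simulating the labels at a random parameter, with enough groups of fixed size, is sufficient to find the classes of a general block model. A stochastic gradient algorithm that begins in this way converges globally, with no spectral step, restart or mixing assumption.

Our results do not cover Fisher-SGD run with exactly $K$ groups throughout. They keep $K$ fixed, and $Q_0$ is not optimized. The bound of about $n^2$ moves is slower than spectral clustering, and we have not assessed the method numerically. We do not know whether $O(n\log n)$ moves suffice.

\appendix
\section{Proofs of the theorems}\label{sec:proofs}

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\be_a$ for coordinate vectors. Let $\Sigma$ and $Z$ be the membership matrices of $\sigma$ and $z$. The \emph{confusion matrix} is $R=\Sigma^TZ/n$, so that $R_{ka}$ is the fraction of nodes in class $k$ and group $a$. Its column sums are denoted by $\pi_a$.

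\subsection{The pre-heating phase}\label{sec:proof1}

In this subsection, constants may depend on $Q$, $G$ and fixed test functions. They do not depend on $n$, $z$ or $z^0$.

\paragraph{A common form.}
Both kernels can be described through the measure $\mu\propto e^H$ on $[Q]^n$, where
\[
H(z)=\tau\sum_{i<j}B_{ij}G_{z_iz_j}=\frac\tau2\langle Z,BZG\rangle .
\]
In the exchange version we take $B=Y$ and $M_n=M=P$. The other terms of \eqref{eq:f} depend only on the group sizes, which exchanges preserve.

In the Gibbs version, put $\varrho=(\psi(\lambda_0+\tau)-\psi(\lambda_0))/\tau\in[p_0,e^\tau p_0]$. We take $B_{ij}=Y_{ij}-\varrho$ for $i\ne j$ and $B_{ii}=0$, so that $\mu$ is the posterior. We also put $M_n=P-(\varrho/\rho)\one\one^T$, which converges to $M=P-\kappa\one\one^T$.

In both versions,
\begin{equation}\label{eq:B}
B=\rho\,\Sigma M_n\Sigma^T+W,\qquad\|W\|\le C\sqrt d,\qquad|B_{ij}|\le1,\qquad\max_i\sum_j|B_{ij}|\le Cd.
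\end{equation}
Set $u=\tau d$. By \eqref{eq:window}, $u\to\infty$ and $u=o(\sqrt n)$.

\paragraph{Moves and their types.}
A \emph{move} $e$ is an involution $z\mapsto z^e$ from a finite family $\mathcal M$. At each $z$ it has a \emph{type} $t=t(e)$, and at $z^e$ it has the reversed type $\bar t$. A move of type $t$ changes $R$ by $E_t/n$, and a fraction $r_t=r_t(R)$ of all moves have this type. The two families are as follows.
\begin{itemize}
\item Exchange version: $e=(i,j)\in[n]^2$ exchanges $z_i$ and $z_j$. Its type is $t=(k,l,a,b)=(\sigma_i,\sigma_j,z_i,z_j)$, and
\[
\bar t=(k,l,b,a),\qquad E_t=(\be_k-\be_l)(\be_b-\be_a)^T,\qquad r_t=R_{ka}R_{lb}.
\]
\item Gibbs version: $e=(i,h)\in[n]\times[Q]$ replaces $z_i$ by $h-z_i$ modulo $Q$. Its type is $t=(k,a,b)=(\sigma_i,z_i,z_i^e)$, and
\[
\bar t=(k,b,a),\qquad E_t=\be_k(\be_b-\be_a)^T,\qquad r_t=R_{ka}/Q.
\]
\end{itemize}
Always $E_{\bar t}=-E_t$, and each node is involved in a fraction at most $2/n$ of the moves. We write $\avg_e$ for the average over $\mathcal M$, and $\nabla_eF(z)=F(z^e)-F(z)$. With $q(x)=1/(1+e^{-x})$, we set $q_e=q(\nabla_eH)$.

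\begin{definition}
A nonnegative $K\times Q$ matrix $R$ with row sums $\alpha^*$ is \emph{stable} if
\begin{itemize}
\item[(S1)] $\langle E_t,MRG\rangle\le0$ whenever $r_t>0$;
\item[(S2)] $\langle V,MVG\rangle\le0$ for every $V$ in the linear span of $\{E_t:r_tr_{\bar t}>0\}$.
\end{itemize}
In the exchange version we also require $\pi_a=1/Q$ for all $a$. A column of $R$ is \emph{mixed} if it has at least two positive entries.
\end{definition}

\begin{proof}[Proof of Theorems~\ref{th:swap} and~\ref{th:gibbs}]
Take any sequence of initial labelings, and let $\nu$ be the law of $z$ at the end of pre-heating. By Lemma~\ref{lem:stable} below, every subsequential limit in distribution of $R$ is almost surely stable. The event in each theorem says that $R$ belongs to a certain open set. By Lemmas~\ref{lem:swap} and~\ref{lem:gibbs} respectively, that set contains all stable matrices. The portmanteau theorem shows that its probability tends to one. The convergence is uniform because the sequence of initial labelings was arbitrary.
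\end{proof}

We first show that $\nu$ nearly satisfies detailed balance. Fix real numbers $(c_t)$ with $c_{\bar t}=-c_t$, and put
\[
c_e=c_{t(e)},\qquad D(z)=\avg_e q_ec_e.
\]

\begin{lemma}\label{lem:parts}
Uniformly over functions $F$ on $[Q]^n$,
\[
\Bigl|2\nu(DF)+\nu\bigl(\avg_eq_ec_e\nabla_eF\bigr)\Bigr|\le o\bigl(\sqrt{u/n}\bigr)\Bigl(\nu(F^2)^{1/2}+\max_{z,e}|\nabla_eF|\Bigr).
\]
\end{lemma}

\begin{proof}
Define $\mathbb F(z,e)=\nu(z)q_e(z)/|\mathcal M|$, $\mathbb F^*(z,e)=\mathbb F(z^e,e)$ and
\[
\mathcal E(\nu)=\sum_{z,e}\bigl(\sqrt{\mathbb F(z,e)}-\sqrt{\mathbb F^*(z,e)}\bigr)^2 .
\]
The functional $\mathcal E$ is convex. We bound it by the entropy argument of \citet{lmrrw}.

Let $\Pi_e$ be the kernel that resamples $z$ from $\mu$ conditioned on $\{z,z^e\}$. The exchange kernel is $\avg_e\Pi_e$. The Gibbs update $\Pi_i$ at node $i$ satisfies $\Pi_i=\Pi_e\Pi_i$ for each move $e$ at $i$. Let $\nu_j$ be the law after $j$ steps. In both versions, convexity and data processing give $\KL(\nu_{j+1}|\mu)\le\avg_e\KL(\nu_j\Pi_e|\mu)$.

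Put $\varphi=\nu_j/\mu$. The chain rule, and the bound of relative entropy from below by the squared Hellinger distance, give
\begin{align*}
\KL(\nu_j|\mu)-\KL(\nu_j\Pi_e|\mu)=\KL(\nu_j|\nu_j\Pi_e)
&\ge\mu\bigl[(\sqrt\varphi-\sqrt{\Pi_e\varphi})^2\bigr]\\
&\ge\mu\bigl[(\sqrt\varphi-\Pi_e\sqrt\varphi)^2\bigr]
=\tfrac12\mu\bigl[q_e(\nabla_e\sqrt\varphi)^2\bigr].
\end{align*}
The second inequality holds because $\Pi_e$ is an orthogonal projection in $L^2(\mu)$. Since $\mu(z)q_e(z)=\mu(z^e)q_e(z^e)$, the average over $e$ of the last expression is $\mathcal E(\nu_j)/2$. Moreover, $\KL(\nu_0|\mu)\le n\log Q+2\max|H|\le Cun$. Summing over $j<T$ and using convexity, we get
\[
\mathcal E(\nu)\le Cun/T=o(u/n).
\]

The quantity in the lemma is $|\mathbb F(\Phi)|$, where $\Phi(z,e)=c_e(z)(F(z)+F(z^e))$. This function changes sign under $(z,e)\mapsto(z^e,e)$. By Cauchy--Schwarz,
\[
|\mathbb F(\Phi)|=\tfrac12|(\mathbb F-\mathbb F^*)(\Phi)|\le\mathcal E(\nu)^{1/2}\,\mathbb F(\Phi^2)^{1/2}.
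\]
It remains to note that $|\Phi|\le C(|F(z)|+|\nabla_eF(z)|)$.
\end{proof}

\begin{lemma}\label{lem:stable}
Every subsequential limit in distribution of $R$ under $\nu$ is almost surely stable.
\end{lemma}

\begin{proof}
\emph{Step 1: acceptance probabilities.}
Let $U_e=Z^e-Z$. This matrix has bounded entries, vanishes outside the rows of the nodes involved in $e$, and satisfies $\Sigma^TU_e=E_{t(e)}$. By \eqref{eq:B},
\[
\nabla_eH=u\langle E_{t(e)},M_nRG\rangle+\tau\langle U_e,WZG\rangle+O(\tau).
\]
The mean square over $e$ of the middle term is at most $C\tau^2\|WZG\|_F^2/n\le C\tau^2d=o(1)$. Put $x_t=q(u\langle E_t,M_nRG\rangle)$, so that $x_{\bar t}=1-x_t$. Since $q$ is Lipschitz,
\begin{equation}\label{eq:q}
\avg_e|q_e-x_{t(e)}|=o(1)\qquad\text{uniformly in }z.
\end{equation}

\emph{Step 2: the effect of a move on $D$.}
Put $b_{ee'}=\tau\langle U_e,BU_{e'}G\rangle$. By \eqref{eq:B}, for every $e$,
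\[
|b_{ee'}|\le C\tau,\qquad\avg_{e'}|b_{ee'}|\le Cu/n,\qquad\avg_{e'}b_{ee'}^2\le C\tau^2d/n=o(1/n).
\]
If $e$ and $e'$ involve disjoint sets of nodes, applying $e$ leaves $c_{e'}$ unchanged and adds exactly $b_{ee'}$ to $\nabla_{e'}H$. The remaining $e'$ form a fraction $O(1/n)$ of the moves. As $q'=q(1-q)$ and $q''$ is bounded, Taylor's formula gives
\[
\nabla_eD=\avg_{e'}q_{e'}(1-q_{e'})c_{e'}b_{ee'}+O(1/n)=O(u/n).
\]

Define $U=\avg_eq_ec_eU_e$ and $U'=\avg_eq_e(1-q_e)c_eU_e$. Their entries are $O(1/n)$, so their Frobenius norms are $O(n^{-1/2})$. It follows that $\tau|\langle U,WU'G\rangle|\le C\tau\sqrt d/n=o(1/n)$. Put $V=\Sigma^TU$ and $V'=\Sigma^TU'$, which are bounded. Then, uniformly in $z$,
\begin{equation}\label{eq:second}
\avg_eq_ec_e\nabla_eD=\tau\langle U,BU'G\rangle+O(1/n)=\frac un\langle V,M_nV'G\rangle+O(1/n).
\end{equation}

\emph{Step 3: a second-order identity.}
Let $\chi\ge0$ be a Lipschitz function of $R$, and take $F=\chi D$. Then $\nabla_eF=\chi\nabla_eD+O(1/n)$. Lemma~\ref{lem:parts} and \eqref{eq:second} yield
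\[
\Bigl|2\nu(\chi D^2)+\frac un\nu\bigl(\chi\langle V,M_nV'G\rangle\bigr)\Bigr|\le\frac Cn+o\bigl(\sqrt{u/n}\bigr)\Bigl(\nu(D^2)^{1/2}+\frac un\Bigr).
\]
Taking $\chi=1$ shows that $\nu(D^2)=O(u/n)$. Since $u\to\infty$, the right side is then $o(u/n)$ for every $\chi$. As $\nu(\chi D^2)\ge0$, we conclude that
\begin{equation}\label{eq:two}
\nu(D^2)\to0,\qquad\limsup_n\nu\bigl(\chi\langle V,M_nV'G\rangle\bigr)\le0.
\end{equation}

\emph{Step 4: passage to the limit.}
The pair $(R,(x_t))$ takes values in a compact set. Pass to a further subsequence along which it converges in distribution, and keep the same notation for the limit. The row sums, and in the exchange version the column sums, have the required values.

Choose $c$ equal to $1$ at $t$, to $-1$ at $\bar t\ne t$, and to $0$ elsewhere. By \eqref{eq:q}, $D=r_tx_t-r_{\bar t}x_{\bar t}+o(1)$. So \eqref{eq:two} gives $r_tx_t=r_{\bar t}(1-x_t)$ almost surely in the limit. This also holds when $\bar t=t$, since then $x_t=1/2$. Consequently
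\[
r_tx_t=w_t(R):=\frac{r_tr_{\bar t}}{r_t+r_{\bar t}},
\]
with the convention $0/0=0$, and $r_t>0$ implies $x_t<1$.

For finite $n$ we have $\langle E_t,M_nRG\rangle_+(1-x_t)\le1/u$, because $y(1-q(y))\le1$ for $y\ge0$. In the limit, $x_t<1$ therefore implies $\langle E_t,MRG\rangle\le0$. This proves (S1).

By \eqref{eq:q}, the limits of $V$ and $V'$ are
\[
V_c(R)=\sum_tw_tc_tE_t\qquad\text{and}\qquad\sum_tw_t(1-x_t)c_tE_t=\tfrac12V_c(R).
\]
For the last equality, pair $t$ with $\bar t$: the product $w_tc_tE_t$ is the same for both, and $x_t+x_{\bar t}=1$. Now \eqref{eq:two} gives $\E[\chi(R)\langle V_c(R),MV_c(R)G\rangle]\le0$ for every Lipschitz $\chi\ge0$. Hence $\langle V_c,MV_cG\rangle\le0$ almost surely, simultaneously for all rational $c$, and by continuity for all $c$. As $c$ varies, $V_c$ ranges over the span of the $E_t$ with $w_t>0$. This proves (S2).
\end{proof}

It remains to describe the stable matrices. We need the following genericity property.

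\begin{lemma}\label{lem:generic}
Let $\mathcal W$ be a subspace of $\mathbb R^Q$, and let $A\subset[Q]$ satisfy $|A|\ge\dim\mathcal W+2$. For almost every symmetric $G$ with zero diagonal, there is no nonzero $v\in\mathcal W$ such that $Gv$ is constant on $A$.
\end{lemma}

\begin{proof}
Fix $v\ne0$. A vector $y$ is orthogonal to the image of $G\mapsto Gv$ if and only if $y_av_b+y_bv_a=0$ for all $a\ne b$. If $v_a\ne0$, such a $y$ is determined by $y_a$. The image thus has codimension at most one. The matrices $G$ for which $Gv$ is constant on $A$ therefore form a subspace of codimension at least $|A|-2$.

Let $v$ range over the unit sphere of $\mathcal W$. The pairs $(v,G)$ with $Gv$ constant on $A$ form a semialgebraic set of dimension at most
\[
(\dim\mathcal W-1)+\binom Q2-(|A|-2)<\binom Q2 .
\]
Its projection on the space of matrices has Lebesgue measure zero.
\end{proof}

\begin{lemma}\label{lem:swap}
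In the exchange version, suppose that $Q\min_k\alpha^*_k>K^4m$. For almost every $G$, every stable matrix has at most $K^4m$ mixed columns.
\end{lemma}

\begin{proof}
Let $R$ be stable. To each pair of distinct classes $k,l$ we associate
\[
\delta=\be_k-\be_l,\qquad A=\{a:R_{ka}R_{la}>0\}.
\]
Call the pair \emph{heavy} if $|A|\ge m$, and \emph{light} otherwise. For $a,b\in A$ and $\xi=\be_b-\be_a$, the matrix $\delta\xi^T$ equals $E_t$ for a type with $r_tr_{\bar t}>0$.

We claim that any two heavy pairs, equal or not, satisfy
\begin{equation}\label{eq:isotropic}
\delta^TP\delta'=0 .
\end{equation}
Condition (S2) with $V=\delta\xi^T$ reads $-2G_{ab}\,\delta^TP\delta\le0$. Since $|A|\ge m$, the entries $G_{ab}$ with $a,b\in A$ take both signs. Thus $\delta^TP\delta=0$.

For two different heavy pairs, choose four distinct indices $a,b\in A$ and $a',b'\in A'$, which is possible because $m\ge4$. Apply (S2) to $V=\delta\xi^T\pm\delta'\xi'^T$. The two square terms vanish, leaving $\pm2(\delta^TP\delta')(\xi^TG\xi')\le0$. For almost every $G$, $\xi^TG\xi'\ne0$ for all choices of four distinct indices. This proves \eqref{eq:isotropic}.

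Let $X$ be the union of the sets $A$ over the light pairs, so that $|X|\le\binom K2m$. Fix a heavy pair, with vector $\delta$ and set $A$, and put $v=R^TP\delta$. Condition (S1), applied to a type and its reverse, shows that $Gv$ is constant on $A$.

We now locate $v$. If $a\notin X$, any two classes present in column $a$ form a heavy pair. By \eqref{eq:isotropic}, $(P\delta)_j$ is then the same for all classes $j$ present in that column. Choosing one of them, $j(a)$, we get $v_a=(P\delta)_{j(a)}/Q$. Thus $v$ belongs to
\[
\mathcal W=\operatorname{span}\Bigl(\{\be_a:a\in X\}\cup\Bigl\{\sum_{a\notin X}(P\delta)_{j(a)}\be_a\Bigr\}\Bigr).
\]
Moreover $v\ne0$. Indeed, the rows of $P$ are distinct, so $(P\delta)_j\ne0$ for some class $j$. This class has mass $\alpha^*_j>|X|/Q$, so it is present in a column $a\notin X$, and $v_a\ne0$.

The possible pairs $(\mathcal W,A)$ belong to a finite list that depends only on $P$ and $Q$. For almost every $G$, Lemma~\ref{lem:generic} applies to the whole list, and so $|A|\le\dim\mathcal W+1\le|X|+2$.

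Every pair, heavy or light, thus has $|A|\le\binom K2m+2$. The number of mixed columns is at most $\binom K2\bigl(\binom K2m+2\bigr)\le K^4m$.
\end{proof}

\begin{lemma}\label{lem:gibbs}
In the Gibbs version, under Assumption~\ref{ass:gibbs}, every stable matrix has at most $\binom K2$ mixed columns. Its column sums satisfy $1/(C_0Q)<\pi_a<C_0/Q$, with $C_0=2\max|M_{kl}|/\min|M_{kl}|$.
\end{lemma}

\begin{proof}
All entries of $M$ are negative. If $R_{ka}>0$, then (S1) gives, for every $b$,
\[
-\pi_b\max_{j,l}|M_{jl}|\le(MR)_{kb}\le(MR)_{ka}\le-\pi_a\min_{j,l}|M_{jl}|.
\]
So the ratio of any two column sums is at most $C_0/2$, and the bounds on $\pi_a$ follow.

Suppose that two classes $k\ne l$ are both present in two columns $a\ne b$. Then (S2) applies to $V=(\be_k-\be_l)(\be_b-\be_a)^T$ and gives $2(P_{kk}+P_{ll}-2P_{kl})\le0$. This contradicts weak assortativity. Each pair of classes therefore shares at most one column.
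\end{proof}

\subsection{The merging and heating phases}\label{sec:proof2}

From now on, constants do not depend on $Q$ or $G$. For $l\ne\sigma_i$, let $\Lambda_{il}$ be the log-likelihood ratio of label $l$ against label $\sigma_i$ for the $i$th row of $Y$, computed with the true parameter and the true labels of the other nodes:
\[
\Lambda_{il}=\sum_{j\ne i}\Bigl[Y_{ij}\bigl(\lambda^*_{l\sigma_j}-\lambda^*_{\sigma_i\sigma_j}\bigr)-\psi(\lambda^*_{l\sigma_j})+\psi(\lambda^*_{\sigma_i\sigma_j})\Bigr].
\]
Given $\sigma_i=k$, the summands are independent. Let $x_{kl}\in(0,1)$ attain the maximum in the definition of $\mathcal J_n$. Then
\[
\E\bigl[e^{x_{kl}\Lambda_{il}}\mid\sigma_i=k\bigr]\le e^{-(1-1/n)\mathcal J_n}.
\]
By Assumption~\ref{ass:model}, $\mathcal J_n$ is of order $d$. Assumption~\ref{ass:threshold} then gives $d\ge c\log n$, and $Kne^{-(1-1/n)\mathcal J_n}\le e^{-3c_0d}$ for some $c_0>0$ and large $n$. By Markov's inequality, with probability tending to one, $\sum_{i}\sum_{l\ne\sigma_i}\exp(x_{\sigma_il}\Lambda_{il})\le e^{-2c_0d}$. In that case every $\Lambda_{il}$ is negative, and hence
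\begin{equation}\label{eq:margin}
\sum_i\sum_{l\ne\sigma_i}e^{\Lambda_{il}}\le e^{-2c_0d}.
\end{equation}

We work on events of probability tending to one on which \eqref{eq:margin} and Assumption~\ref{ass:graph} hold, with class frequencies within $n^{-1/3}$ of $\alpha^*$. Theorems~\ref{th:swap} and~\ref{th:gibbs} hold along every sequence of graphs in these events, and hence uniformly on them. In the exchange version we integrate over $G$ by dominated convergence.

For $z\in[K]^n$, let $\err(z)$ be the Hamming distance to $\sigma$, minimized over permutations of the labels. Put
\[
\mathcal N_\eta=\{z:\#\{i:z_i\ne\sigma_i\}\le\eta n\},\qquad\Theta_\zeta=\{\theta:\|\theta-\theta^*\|_\infty\le\zeta\}.
\]

\begin{proof}[Proof of Theorem~\ref{th:main}]
Choose $\zeta$ and then $\eta$ small enough for Lemmas~\ref{lem:sweep} and~\ref{lem:step} below. Let $c_1$ and $\eta'$ be given by Lemma~\ref{lem:profile} for this $\eta$. We may assume $\eta'<\min_k\alpha_k^*/2$.

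\emph{Merging.}
Choose $Q_0$ so that, for $Q\ge Q_0$, Theorem~\ref{th:swap} or~\ref{th:gibbs} applies and its exceptional groups contain at most $\eta'n/2$ nodes. Take $\varepsilon\le\eta'/2$. On the event of that theorem, every class is the majority class of some $\varepsilon$-pure group.

All groups have size of order $n$. By Assumption~\ref{ass:graph}, the edge density between groups $a$ and $b$ is therefore $\rho\bigl((R^TPR)_{ab}/(\pi_a\pi_b)+o(1)\bigr)$. The rows of two $\varepsilon$-pure groups of the same class are thus within $(C\varepsilon+o(1))\rho$ in sup norm. For two $\varepsilon$-pure groups of different classes $k$ and $l$, pick a class $j$ with $P_{kj}\ne P_{lj}$. In the column of an $\varepsilon$-pure group of class $j$, the two rows differ by at least $(c-C\varepsilon-o(1))\rho$.

Take $\varepsilon$ small, and consider the candidate obtained by choosing one $\varepsilon$-pure group for each class. It attaches every $\varepsilon$-pure group correctly, so it has $\err\le\eta'n$. By Lemma~\ref{lem:profile}, the selected candidate has $\err\le\eta n$. After a permutation of the labels, heating starts with $z\in\mathcal N_\eta$ and, by Lemma~\ref{lem:step}, with $\theta\in\Theta_\zeta$.

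\emph{Statements 1 and 3.}
Apply Lemmas~\ref{lem:sweep} and~\ref{lem:step} inductively. Outside an event of probability $O(e^{-c_0d}\log n)=o(1)$, the parameter stays in $\Theta_\zeta$ and every sweep at least halves the number of errors. So $z=\sigma$ from iteration $\lceil\log_2n\rceil$ onwards. Each later update at least halves $\|\theta-\hat\theta(\sigma)\|_\infty$. This proves the first statement.

By \eqref{eq:bhhh}, each block of $I_\out$ then equals the corresponding block of the complete-data information at $\hat\theta(\sigma)$, up to a relative error $o(1)$. The class counts are multinomial. Given $\sigma$, the edge counts between classes are independent binomial variables with diverging variances. The central limit theorem and the delta method give the third statement.

\emph{Statement 2.}
Put $f^*=f(\sigma;\hat\theta(\sigma))$. By Lemma~\ref{lem:profile}, for every $\theta$, the labelings with $\err(z)>\eta n$ contribute at most $K^ne^{-2c_1nd}f^*=o(f^*)$ to $g(\theta)$. Hence
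\begin{equation}\label{eq:g}
g(\theta)\le o(f^*)+\sum_\omega g_0(\theta^\omega),\qquad g_0(\theta)=\sum_{z\in\mathcal N_\eta}f(z;\theta),
\end{equation}
where $\theta^\omega$ ranges over the images of $\theta$ under the $K!$ permutations $\omega$ of the labels.

Let $\theta\in\Theta_\zeta$. By Lemma~\ref{lem:sweep}, $\lceil\log_2n\rceil$ sweeps at $\theta$ take each point of $\mathcal N_\eta$ to $\sigma$ with probability $1-o(1)$. The posterior is invariant under these sweeps, so the mass of $\sigma$ is at least $1-o(1)$ times the mass of $\mathcal N_\eta$. Thus, uniformly on $\Theta_\zeta$,
\begin{equation}\label{eq:g0}
g_0(\theta)\le(1+o(1))f(\sigma;\theta)\le(1+o(1))f^*.
\end{equation}

Now let $\theta\notin\Theta_\zeta$. For $z\in\mathcal N_\eta$, the function $\log f(z;\cdot)$ is concave, its maximizer lies in $\Theta_{\zeta/4}$, and its Hessian is at most $-cn\,\mathrm{Id}$ on $\Theta_\zeta$. Therefore $f(z;\theta)\le e^{-c'n}f(z;\hat\theta(z))$. The statistic $\hat\theta(z)$ takes at most $n^C$ values. Applying \eqref{eq:g0} at each of them gives $g_0(\theta)\le2n^Ce^{-c'n}f^*=o(f^*)$.

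If $\theta^\omega$ and $\theta^{\omega'}$ both lie in $\Theta_\zeta$, the permutation taking one to the other moves $\theta^*$ by $O(\zeta)$. For small $\zeta$ it must leave $(\alpha^*,P)$ unchanged. So at most $s$ terms of \eqref{eq:g} have $\theta^\omega\in\Theta_\zeta$, and
\[
\sup_\theta g(\theta)\le(s+o(1))f^*.
\]
Finally, the Hessian of $\log f(\sigma;\cdot)$ is $O(n^2)$. The first statement then gives $g(\theta_\out)\ge f(\sigma;\theta_\out)=(1-o(1))f^*$.
\end{proof}

We finish with the three lemmas used above.

\begin{lemma}\label{lem:profile}
For every $\eta>0$ there are $c_1,\eta'>0$ such that, for large $n$ and all $z\in[K]^n$,
\[
\err(z)\le\eta'n\ \Rightarrow\ \mathcal L(z)\ge\mathcal L(\sigma)-c_1nd,\qquad
\err(z)>\eta n\ \Rightarrow\ \mathcal L(z)\le\mathcal L(\sigma)-2c_1nd .
\]
\end{lemma}

\begin{proof}
Let $n^2N_{ab}$ be the number of ordered pairs of distinct nodes with labels $(a,b)$, and let $nd\,O_{ab}$ be the number of these pairs that are edges. Put
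\[
\phi_\rho(x)=x\log x+\rho^{-1}(1-\rho x)\log(1-\rho x),\qquad\phi_0(x)=x\log x-x.
\]
Maximizing \eqref{eq:f} gives, up to a term that does not depend on $z$,
\[
\mathcal L(z)=\frac{nd}2\sum_{a,b:\,N_{ab}>0}N_{ab}\,\phi_\rho(O_{ab}/N_{ab})+O(n).
\]
We have $N_{ab}=\pi_a\pi_b+O(1/n)$. If $N_{ab}>0$, then $\pi_a\pi_b\le2N_{ab}$, and Assumption~\ref{ass:graph} gives
\begin{equation}\label{eq:O}
|O_{ab}-(R^TPR)_{ab}|\le C\sqrt{N_{ab}/d}.
\end{equation}
In particular $O_{ab}\le C\sqrt{N_{ab}}$. Each summand is therefore bounded in absolute value by $O_{ab}|\log(O_{ab}/N_{ab})|+O_{ab}\le CN_{ab}^{1/3}$. This controls the small blocks, and \eqref{eq:O} controls the others. Uniformly in $z$, the sum is thus $\Psi(R)+o(1)$, where
\[
\Psi(R)=\sum_{a,b}\pi_a\pi_b\,\phi_{\rho_\infty}\Bigl(\frac{(R^TPR)_{ab}}{\pi_a\pi_b}\Bigr).
\]
With empty groups contributing zero, $\Psi$ is continuous.

Let $R$ have row sums $\alpha^*$. Since $\phi_{\rho_\infty}$ is strictly convex, Jensen's inequality gives $\Psi(R)\le\sum_{k,l}\alpha^*_k\alpha^*_l\phi_{\rho_\infty}(P_{kl})$. In case of equality, two classes present in the same column have the same row of $P$, so no column is mixed. As there are $K$ columns, the maximizers are exactly the column permutations of $\operatorname{diag}(\alpha^*)$. The lemma follows by continuity and compactness.
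\end{proof}

\begin{lemma}\label{lem:sweep}
Let $\zeta$ be small enough, and then $\eta$ small enough. For large $n$, every $\theta\in\Theta_\zeta$ and every $z\in\mathcal N_\eta$, a Gibbs sweep at $\theta$ started from $z$ at least halves the number of wrong labels, with probability at least $1-e^{-c_0d}$.
\end{lemma}

\begin{proof}
Call the update of node $i$ \emph{safe} if, at that moment, at most $2\eta n$ nodes and at most $\zeta d$ neighbors of $i$ have wrong labels. The degrees are $O(d)$. On $\Theta_\zeta$, the differences between logits are bounded, and $\psi(\lambda_{ab})$ and $\psi'(\lambda_{ab})$ are $O(\rho)$. So at a safe update, the log-odds of $l$ against $\sigma_i$ differ from $\Lambda_{il}$ by at most $C(1+\zeta d+\eta d)\le c_0d$. By \eqref{eq:margin}, with probability at least $1-e^{-c_0d}$, all safe updates of the sweep give the correct label. We work on this event.

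Put $W=Y-\rho\Sigma P\Sigma^T$, and let $|S|\le2\eta n$. Node $i$ has at most $C\eta d+(W\one_S)_i$ neighbors in $S$. If $C\eta\le\zeta/2$, the number of nodes with more than $\zeta d$ neighbors in $S$ is therefore at most
\begin{equation}\label{eq:expand}
\frac{4\|W\|^2|S|}{\zeta^2d^2}\le\frac{|S|}3 .
\end{equation}

Let $S_0$ be the initial set of errors, and let $S_1$ be the set of nodes that have so far been assigned a wrong label during the sweep. We show by induction that $|S_1|\le|S_0|/2$. Suppose that this holds before an update, and put $S=S_0\cup S_1$. Every error set so far is contained in $S$, and $|S|\le2\eta n$. A node that belongs to $S_1$ after this update had an unsafe update, so it has more than $\zeta d$ neighbors in $S$. By \eqref{eq:expand}, there are at most $|S|/3\le|S_0|/2$ such nodes. This completes the induction. At the end of the sweep, the error set is $S_1$.
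\end{proof}

\begin{lemma}\label{lem:step}
Let $\zeta$ be small enough, and then $\eta$ small enough. For large $n$ and every $z\in\mathcal N_\eta$, we have $\hat\theta(z)\in\Theta_{\zeta/4}$. If $\theta\in\Theta_\zeta$, the updated parameter $\theta'$ computed from $(z,\theta)$ satisfies
\[
\|\theta'-\hat\theta(z)\|_\infty\le\tfrac12\|\theta-\hat\theta(z)\|_\infty .
\]
In particular, $\theta'\in\Theta_\zeta$.
\end{lemma}

\begin{proof}
By \eqref{eq:O}, $\|\hat\theta(z)-\theta^*\|_\infty\le C\eta+o(1)$. This gives the first claim.

The matrix $I$ is block diagonal, with one block for the proportions and one for each logit. Each block corresponds to a multinomial or Bernoulli sample, of some size $N$, in its natural parameter $\vartheta$. Let $\hat\vartheta$ be its maximum likelihood estimate. Let $\hat C$ be the empirical covariance of its sufficient statistic, which is also the model covariance at $\hat\vartheta$. Let $b$ be the empirical mean of that statistic minus its model mean at $\vartheta$. The block of $I$ and the update are
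\begin{equation}\label{eq:bhhh}
N(\hat C+bb^T),\qquad\vartheta'=\vartheta+\frac{\hat C^{-1}b}{1+b^T\hat C^{-1}b}.
\end{equation}

Taylor's formula gives $\hat C^{-1}b=\hat\vartheta-\vartheta+O(|\hat\vartheta-\vartheta|^2)$. The constant is uniform in $n$: for the logits because $|\psi'''|\le\psi''$, and for the proportions because they are bounded away from zero. Since $\hat C$ is bounded, we also have $b^T\hat C^{-1}b=O(|\hat\vartheta-\vartheta|^2)$. Hence $|\vartheta'-\hat\vartheta|\le C|\vartheta-\hat\vartheta|^2$, which gives the contraction for small $\zeta$. Finally, $\|\theta'-\theta^*\|_\infty\le\frac58\zeta+\frac14\zeta<\zeta$.
\end{proof}

\end{document}
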